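# The Cold-Start Threshold of Adaptive Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A manager repeatedly pairs agents with unobserved types and sees only the output of each pair. We determine how long she must wait before any policy can outperform random matching. The model is a weighted stochastic block model with Gaussian outcomes and weak, purely complementary type effects. It allows any fixed number of types, any type shares, and unobserved turnover between a fixed number of periods. Policies may be revised after every round and use unlimited computation, but may keep any one pair together for only a vanishing share of the rounds. We define an explicit variational index $\rho(t)$ and let the numbers of agents and rounds grow. If $\rho(t)<1$, every such policy has vanishing gain up to time $t$. If $\rho(t)>1$, a two-batch policy that knows the model has positive gain. Sequential adaptivity therefore does not shorten the cold start, including in models whose threshold lies far below the Kesten–Stigum bound. For two balanced types we obtain the critical turnover rate in closed form.

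**Keywords:** Adaptive network formation, weighted stochastic block model, cold start, turnover, information-theoretic threshold.

## 1 Introduction

When a firm assembles teams or a platform introduces users, the value of a link depends on how well two people fit, and the traits that determine fit are often unobserved. Building on Bonhomme (2021), Xu and Zhou (2025) describe this problem with a weighted stochastic block model (WSBM) and propose to re-form the network in batches as outcomes arrive. Their theory covers the case in which one batch already reveals the types. Their simulations also let workers be replaced over time.

The harder case is the one in which signals are weak relative to the number of tasks a worker can perform. If output reflects only fit, an outcome says almost nothing about one member of a pair until something is known about the other. Learning then has to start from nothing, and turnover may erase it before it does. A sequential policy seems well placed to help. It can follow up on promising pairs, close cycles, or concentrate on agents whose early outcomes look consistent.

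We show that none of these devices makes learning start sooner. We assume Gaussian outcomes, weak and purely complementary effects, and no long-lasting pairs. For every such model, with or without turnover, we define an index $\rho(t)$ by optimizing over schedules fixed in advance. Theorem 1 states that no sequential policy gains over random matching while $\rho(t)<1$. Theorem 2 states that two batches suffice once $\rho(t)>1$. For example, take two balanced types, a signal-to-noise ratio $\Delta$ per worker and period, and a retention probability $\alpha$. If $\Delta<(1-\alpha^2)/(1+\alpha^2)$, no policy gains over any fixed number of periods. If the inequality is reversed, some policy eventually does.

Theorem 1 is the main contribution. Exact thresholds are usually derived by interpolation, by second moments, or by comparison with a tree. These arguments use a network that is independent of the noise, whereas here the network is an arbitrary function of past noise. Moreover, in general the transition is discontinuous, so a local stability calculation cannot locate it. We argue by continuation in time. A policy that has learned nothing so far cannot have arranged the network to its advantage. We deduce that information about types still carries a linear price, and this price prevents learning for a further fixed length of time.

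The closest work on adaptive pairing is Giraud et al. (2019). For two balanced communities, no repeated pairs and a cap on each node's links, they determine regret up to constant factors. Such bounds do not locate the point at which gains begin. Yun and Proutière (2014) and Basu et al. (2026) find benefits of adaptivity under other query models, and Johari et al. (2018) and Eichhorn et al. (2022) study team formation with binary types. For networks that are not chosen adaptively, sharp thresholds are due to Mossel et al. (2015), Lelarge and Miolane (2019) and Chen et al. (2022), among others. Theorem 2 is a short consequence of the last paper. The turnover formula above was derived by Ghasemian et al. (2016), with the cavity method, for non-adaptive dynamic block models.

Several ideas in the proof are borrowed. These are the corrected mean-field free energy of Thouless et al. (1977) and its use as an upper bound (Chen et al., 2023), pinning (Montanari, 2008; Eldan, 2020), Hamilton–Jacobi comparison (Mourrat, 2020), the Bethe Hessian (Saade et al., 2014), and resolvent flows (von Soosten and Warzel, 2019).

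Section 2 defines the model and the index. Section 3 gives two inequalities for adaptively formed networks, and Section 4 the impossibility theorem. Section 5 presents the matching algorithm, Section 6 works out examples, and Section 7 concludes. Proofs are in Appendix A.

## 2 Network Formation under Weak Complementarities

### 2.1 Setup

There are $n$ positions, which we call agents, and $P$ periods of $d$ rounds each. Agent $i$ has an unobserved type path $Z_i=(Z_i^1,\dots,Z_i^P)\in[K]^P$. The paths are i.i.d. with an arbitrary law $\pi$. A constant path describes a permanent worker, and a change of type describes an unobserved replacement.

In each round the manager chooses a matching, so that every agent performs at most one task. A pair $\{i,j\}$ matched in period $p$ produces
$$
\varepsilon\,\theta(Z_i^p,Z_j^p)+\mathcal N(0,1),\qquad \varepsilon=\sqrt{\Delta/d},
$$
with fresh independent noise and a symmetric matrix $\theta$. The quantities $K,P,\pi,\theta,\Delta$ are fixed and known. We let $n\to\infty$ and $d=d_n\to\infty$ at arbitrary relative rates. This includes the sparse regime $d\asymp\log n$ of Xu and Zhou (2025). A round lasts $\varepsilon^2$ units of time, so a period lasts $\Delta$. All times lie in $[0,P\Delta]$.

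**Assumption 1 (Pure Complementarity).** *For every period $p$ and every type $a$ occurring in it, $\mathbb E\,\theta(a,Z_1^p)=0$.*

Thus no type is better on average with a random partner. This is the analogue of the equal-degree condition in community detection.

Let $x(\cdot)\in\mathbb R^r$ list an orthonormal basis of the mean-zero functions in $L^2(\pi)$. Put $x_i=x(Z_i)$ and $x=(x_1,\dots,x_n)$. Then $\mathbb Ex_i=0$ and $\mathbb Ex_ix_i^\top=I$, and Assumption 1 gives symmetric matrices $B_p$ with
$$\theta(Z_i^p,Z_j^p)=x_i^\top B_px_j .$$
An object indexed by a period is also indexed by the times $\tau$ in that period, as in $B_\tau$.

### 2.2 Adaptive Policies

Let $\mathcal M_\tau$ be the matching in force at time $\tau$. It may depend on all outcomes of earlier rounds and on initial information $\mathcal F_0$, which includes any randomization. We write $\mathrm I$ for mutual information, $\mathrm{Ent}$ for entropy and $\mathrm{KL}$ for relative entropy.

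**Assumption 2 (Diffuse Policy).** *The initial information satisfies $\mathrm I(x;\mathcal F_0)=o(n)$. There is a deterministic $\zeta=\zeta_n\to0$ such that no pair is matched for a total time exceeding $\zeta$.*

The second condition allows each pair $o(d)$ meetings. It covers link recommendation without repeats, and fixed caps on repeats per period like those in Xu and Zhou (2026). Some such condition is needed, because a pair kept together for a fixed share of a period reveals its own quality to a non-vanishing degree.

The *gain* of a policy is
$$
\mathrm{Gain}_n(t)=\frac2n\,\mathbb E\int_0^t\sum_{\{i,j\}\in\mathcal M_\tau}x_i^\top B_\tau x_j\,d\tau .
$$
This is expected output, normalized to be of order at most one. Random matching has gain zero.

### 2.3 The Threshold as an Optimization Problem

For an $r\times r$ matrix $h\succeq0$ and a standard normal vector $g$, define
$$
\phi(h)=\mathrm{KL}\big(h^{1/2}x_1+g\,\big\|\,g\big),\qquad 
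\phi^*(Q)=\sup_{h\succeq0}\Big\{\tfrac12\mathrm{Tr}(hQ)-\phi(h)\Big\}.
$$
One may read $\phi^*(Q)$ as the information cost of giving an agent's posterior mean the second moment $Q$.

A *design* divides the agents, independently of their types, into finitely many groups with shares $\nu_l>0$. For each period it specifies symmetric pairing frequencies $\psi_p(l,l')\ge0$ with $\sum_{l'}\psi_p(l,l')=\nu_l$. Define
$$
\rho(t)=\sup\frac{\int_0^t\sum_{l,l'}\psi_\tau(l,l')\,\mathrm{Tr}(B_\tau Q_lB_\tau Q_{l'})\,d\tau}{4\sum_l\nu_l\,\phi^*(Q_l)}. \tag{2.1}
$$
The supremum is over designs and matrices $0\preceq Q_l\preceq I$, not all zero. The index compares the information that knowledge of partners would generate with the cost of that knowledge.

## 3 Variational Inequalities for Adaptive Networks

Assumptions 1 and 2 are in force throughout Sections 3 and 4. To avoid extracting subsequences, limits in the propositions and their proofs are taken along a fixed free ultrafilter. A sequence that vanishes along every such ultrafilter vanishes in the ordinary sense. A random array is *bounded* if its entries are bounded by a constant independent of $n$. Matrix norms are Frobenius unless marked otherwise.

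### 3.1 Observers and the Realized Network

Place the pairs of each round in $\lfloor n/2\rfloor$ slots and fill in the round with independent Brownian bridges. The data then take the form
$$dY_e=\theta_e\,d\tau+dW_e ,$$
where $\theta_e(\tau)=x_i^\top B_\tau x_j$ if slot $e$ holds $\{i,j\}$, and $\theta_e=0$ if it is empty. The Brownian motion $W$ is independent of $(x,\mathcal F_0)$. Let $\mathcal F_t=\sigma(\mathcal F_0,Y_\tau:\tau\le t)$.

For a window $(s,t]$, let $A_{ij}$ be the time for which $i$ and $j$ are matched. Its entries are at most $\zeta$ and its row sums at most $t-s$. For an array $\Lambda=(\Lambda_i)$ of $r\times r$ matrices, put
$$
(\mathcal A\Lambda)_i=\sum_j\int_s^t\mathbf 1_{\{i,j\}\in\mathcal M_\tau}B_\tau\Lambda_jB_\tau\,d\tau,\qquad
J_{ij}=\int_s^t\mathbf 1_{\{i,j\}\in\mathcal M_\tau}B_\tau\,dW_e ,
$$
where $e$ is the slot of the pair. The blocks $J_{ij}$ form a symmetric $nr\times nr$ matrix $J$. The operator $\mathcal A$ preserves positive semidefiniteness and is self-adjoint for $\langle\Lambda,\Lambda'\rangle=\sum_i\mathrm{Tr}(\Lambda_i\Lambda_i')$. For a vector $v=(v_i)$ we write $[v]$ for the array $(v_iv_i^\top)$.

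An *observer at time $t$* is any $\sigma$-field $\mathcal G\supseteq\mathcal F_t$, possibly on an extended probability space. For an observer we write
$$m=\mathbb E[x\mid\mathcal G],\qquad M=[m],\qquad V_i=\mathrm{Cov}(x_i\mid\mathcal G).$$
It is *pinned* if $\mathbb E\|\mathrm{Cov}(x\mid\mathcal G)\|^2\le rn/\sqrt\zeta$. Every observer can be pinned by adding $o(n)$ information (Appendix A.1).

### 3.2 The Mean-field Bound

**Proposition 1.** *Let $\mathcal G$ be a pinned observer at time $t$, let $s\le t$, and let $U$ be $m$ rounded coordinatewise to multiples of $\zeta$. Then*
$$
\mathrm I(x;U\mid\mathcal F_s)\le \mathrm I(x;\mathcal G\mid\mathcal F_t)+\tfrac12\mathbb E\Big[m^\top Jm-\langle M,\mathcal AV\rangle+\tfrac12\langle M,\mathcal AM\rangle\Big]+o(n).
$$

The negative term is the Onsager correction to the mean-field approximation. The next result bounds the noise term. Both $v$ and $\gamma$ in it may depend on the entire history.

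**Proposition 2.** *(i) Fix $\Gamma\succ0$ and a finitely supported law $\varpi$ on matrices that are zero or positive definite. Let $\gamma=(\gamma_i)$ be random with entries in its support, and let $v$ be bounded. Suppose that $v_i=0$ whenever $\gamma_i=0$, and that*
$$(\mathcal A(\gamma\Gamma\gamma))_i\preceq\Gamma-\tfrac12I\quad\text{whenever }\gamma_i\ne0 .$$
*Then*
$$
\mathbb E\,v^\top Jv\le\mathbb E\sum_{\gamma_i\neq0}v_i^\top\big(\gamma_i^{-1}+(\mathcal A\gamma)_i\big)v_i+\tfrac12\mathbb E\langle[v],\mathcal A[v]\rangle+2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\gamma\mid x,\mathcal F_t)\,\|\,\varpi^{\otimes n}\big)+o(n).
$$
*(ii) With $b=\max_p\|B_p\|_{\rm op}$, every bounded random $v$ satisfies*
$$|\mathbb E\,v^\top Jv|\le3b\sqrt{t-s}\;\mathbb E|v|^2+o(n).$$

## 4 Asymptotic Results

Call time $t$ *cold* if every observer at $t$ with $\mathrm I(x;\mathcal G\mid\mathcal F_t)=o(n)$ has $\mathbb E|m|^2=o(n)$. Allowing a little extra information prevents this property from holding merely through a symmetry of the labels.

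Fix $T$ with $\rho(T)<1$. The constants in the next two propositions depend only on the model and on $T$.

**Proposition 3.** *Suppose that $t\le T$ and that all times in $[0,t]$ are cold. For any observer at $t$, let $w_i=|m_i|^2$. Then, for the window $(0,t]$,*
$$\mathbb E|Aw|^2\le C\,\mathrm I(x;\mathcal G\mid\mathcal F_t)+o(n).$$

This is where the exact constant in (2.1) enters. The bound concerns neighborhood averages, and it is weak when knowledge is faint or held by a few scattered agents. An adaptive policy might try to amplify exactly such knowledge. Propositions 1 and 2 close this gap.

**Proposition 4 (Linear Price of Information).** *Under the same conditions, every observer at $t$ satisfies*
$$\mathbb E|m|^2\le C\,\mathrm I(x;\mathcal G\mid\mathcal F_t)+o(n).$$

By Proposition 1, a further window of length $\delta$ can pay only $O(\sqrt\delta)\,\mathbb E|m|^2$ of this price. Coldness therefore propagates.

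**Theorem 1.** *Let Assumption 1 hold and let $\rho(T)<1$. For every sequence of policies satisfying Assumption 2, all times in $[0,T]$ are cold and*
$$\lim_{n\to\infty}\mathrm{Gain}_n(T)=0 .$$

## 5 A Two-Batch Network Formation Algorithm

Suppose that $\rho(t)>1$. Appendix A.7 provides a design with $L$ equal groups whose ratio in (2.1) exceeds one. It also provides a slowly growing integer $N$ and an interval $[s,s+\kappa]\subset[0,t]$ inside one period.

**Algorithm 1 (Explore and Swap).**

1. *Grouping.* Split the agents into blocks and pair the blocks as twins. Each block has a left and a right side, and each side has $L$ groups of $N$ agents.
2. *Exploration.* Until time $s$, match each left agent of group $l$ with each right agent of group $l'$ in the same block for a share $L\psi_p(l,l')/N$ of the time in period $p$. Twin blocks follow the same schedule.
3. *Exploitation.* Use these shares again during $[s,s+\kappa]$. Whenever $\{i,j\}$ and its twin $\{i',j'\}$ are due, form either these pairs or $\{i,j'\}$ and $\{i',j\}$, whichever has the larger posterior mean output at time $s$.

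Remaining rounds and agents follow fixed round-robin schedules.

**Theorem 2.** *Let Assumption 1 hold and let $\rho(t)>1$. Then Algorithm 1 satisfies Assumption 2, uses no initial information about the types, and has*
$$\liminf_{n\to\infty}\mathrm{Gain}_n(t)>0 .$$

The algorithm consults the data once. By Theorem 1, consulting them after every round does not lower the threshold.

## 6 Examples

**Corollary 1.** *Let Assumption 1 hold.*

*(i) If types are permanent and $B\ne0$, then $\rho(t)=t/t^*$, where*
$$
0<t^*=\inf_{Q,Q'}\frac{2\big(\phi^*(Q)+\phi^*(Q')\big)}{\mathrm{Tr}(BQBQ')}\le\min\Big\{\frac1{\|B\|_{\rm op}^2},\ \frac{4\,\mathrm{Ent}(\pi)}{\|B\|^2}\Big\}.
$$
*The infimum is over $0\preceq Q,Q'\preceq I$ with a positive denominator.*

*(ii) If $\theta$ is positive or negative semidefinite, a single group attains the supremum over designs in (2.1), with or without turnover.*

The first bound in (i) is the Kesten–Stigum value, and it can be far from the threshold. For $K$ equally likely types with $\theta(a,b)=\mathbf 1\{a=b\}-1/K$ it equals $K^2$, whereas $t^*\le4K^2\log K/(K-1)$.

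**Corollary 2 (Critical Turnover).** *Let the types be $\pm1$ with equal probability, and let $\theta(a,b)=ab$. Between periods, each worker stays with probability $\alpha<1$ and is otherwise replaced, unobserved, by an independent draw. Then*
$$\rho(P\Delta)=\Delta\,\lambda_{\max}\big((\alpha^{2|p-q|})_{p,q\le P}\big).$$
*If $\Delta<(1-\alpha^2)/(1+\alpha^2)$, every policy satisfying Assumption 2 has vanishing gain for every fixed $P$. If $\Delta>(1-\alpha^2)/(1+\alpha^2)$, Algorithm 1 has positive limiting gain for all sufficiently large fixed $P$.*

## 7 Conclusion

With weak, purely complementary Gaussian outcomes and no long-lasting pairs, the time at which learning begins is determined by the production technology and the turnover process. It can be computed from schedules fixed in advance, and more frequent re-optimization cannot advance it. The results are asymptotic and keep the number of periods fixed. They do not cover the boundary case $\rho(t)=1$ or non-Gaussian outcomes. They also leave open the size of the optimal gain above the threshold, where adaptivity may well matter.

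## A Proofs

For processes indexed by slots, write $(a,a')=\int_s^t\sum_ea_ea_e'\,d\tau$ and $\|a\|_2^2=(a,a)$.

### A.1 Preliminaries

**Marginals.** Given an observer, $Z_i$ has law $\pi(z)(1+m_i^\top x(z))$. Let $\mathrm{kl}(m_i)$ be its divergence from $\pi$. Pinsker's inequality, Taylor expansion and independence of the $Z_i$ give
$$
2\,\mathrm{kl}(m_i)\ge\max\{c_0,\,1-C|m_i|\}\,|m_i|^2,\qquad V_i=I+O(|m_i|),\qquad\sum_i\mathbb E\,\mathrm{kl}(m_i)\le\mathrm I(x;\mathcal G), \tag{A.1}
$$
with $c_0>0$. In particular, time $0$ is cold.

**The function $\phi$.** We have $\phi(h)=\frac12\mathrm{Tr}\,h-\mathrm I(x_1;h^{1/2}x_1+g)$. This function is convex and $C^1$, and $2\nabla\phi(h)$ is the second moment of the posterior mean (Chen et al., 2022, Section 2). Hence $0\preceq2\nabla\phi\preceq I$, and at $Q=2\nabla\phi(h)$ the supremum defining $\phi^*(Q)$ is attained at $h$. By (A.1), $\|\nabla\phi(h)\|\le C\|h\|$, so $\phi(h)\le C\|h\|^2$. It follows that
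$$c\|Q\|^2\le\phi^*(Q)\le\mathrm{Ent}(\pi)\qquad(0\preceq Q\preceq I). \tag{A.2}$$

Let $\mathcal S(h)=\int_0^TB_\tau hB_\tau\,d\tau$, a self-adjoint map on symmetric matrices. As $h\to0$, Bayes' formula gives $Q=2\nabla\phi(h)=h+o(\|h\|)$, and so $\phi^*(Q)=\frac14\|h\|^2+o(\|h\|^2)$. The one-group design then gives $\mathrm{Tr}(h\,\mathcal Sh)\le\rho(T)\|h\|^2$ for $h\succeq0$. For symmetric $h$, splitting into positive and negative parts gives $|\mathrm{Tr}(h\,\mathcal Sh)|\le\mathrm{Tr}(|h|\,\mathcal S|h|)$. Thus, for any $T$,
$$\|\mathcal S\|_{\rm op}\le\rho(T). \tag{A.3}$$

**Pinning.** Give an observer the extra signal $\sqrt a\,x+g$. The expected trace of the posterior covariance has derivative $-\mathbb E\|\mathrm{Cov}\|^2$ in $a$ (Eldan, 2020). That trace is at most $rn$, so some $a\le\sqrt\zeta$ pins the observer. The added information is at most $rn\sqrt\zeta/2$. For a pinned observer,
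$$\mathbb E\sum_{i,j}A_{ij}\|\mathrm{Cov}(x_i,x_j\mid\mathcal G)\|^2\le rn\sqrt\zeta. \tag{A.4}$$
The conditional law of $(Z_i,Z_j)$ is within $C\|\mathrm{Cov}(x_i,x_j\mid\mathcal G)\|$ of the product of its marginals. In $A$-weighted sums of bounded terms, we may therefore treat $x_i$ and $x_j$ as conditionally independent at an expected cost $o(n)$.

If $t$ is cold and $\mathrm I(x;\mathcal G\mid\mathcal F_t)=o(n)$, then pinning and Jensen's inequality give the first statement below. The second holds for bounded $\mathcal G$-measurable functions $f_i$, by the formula for the marginals:
$$
\mathbb E\big\|\mathbb E[\theta\mid\mathcal G]\big\|_2^2=o(n),\qquad\mathbb E\sum_if_i(Z_i)=\mathbb E\sum_i\int f_i\,d\pi+o(n). \tag{A.5}
$$

**Conditioning on the future.** Let $U$ take finitely many values and depend arbitrarily on $(x,\mathcal F_t)$. A law at finite divergence from Wiener measure is that of a Brownian motion plus an adapted drift whose expected energy is twice the divergence (Föllmer, 1985). Apply this given $(x,\mathcal F_0,U)$. In the filtration $\sigma(x,U,\mathcal F_\tau)$,
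$$dW=\beta\,d\tau+dW',\qquad\mathbb E\|\beta\|_2^2\le2\,\mathrm{Ent}(U), \tag{A.6}$$
where $W'$ is a Brownian motion. Thus $Y$ has drift $D=\theta+\beta$.

A bar will denote $\mathbb E[\,\cdot\mid\mathcal F_\tau,U]$. If $X$ is a function of $(x,U)$ and independent noise, the causal information formula (Duncan, 1970; Kadota et al., 1971) states that
$$\mathrm I(X;\mathcal F_t\mid\mathcal F_s,U)=\tfrac12\mathbb E\big\|\mathbb E[D\mid\mathcal F_\tau,U,X]-\bar D\big\|_2^2. \tag{A.7}$$
With $U$ constant, this gives $\mathrm I(x;\mathcal F_t\mid\mathcal F_s)\le\frac12\mathbb E\|\theta\|_2^2$. Expanding $\mathrm I(x;U,\mathcal F_t\mid\mathcal F_s)$ in both orders now yields
$$\mathrm I(x;U\mid\mathcal F_s)+\tfrac12\mathbb E\|D-\bar D\|_2^2\le\tfrac12\mathbb E\|\theta\|_2^2+\mathrm I(x;U\mid\mathcal F_t). \tag{A.8}$$

The following lemma says that choices made in hindsight are harmless at a cold time.

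**Lemma 1.** *Let $t$ be cold, $\mathrm{Ent}(U)=O(n)$ and $\mathrm I(x;U\mid\mathcal F_t)=o(n)$. For $s\le t$ and $X$ as in (A.7),*
$$\mathrm I(x;U\mid\mathcal F_s)=o(n),\qquad\mathrm I(X;\mathcal F_t\mid\mathcal F_s,U)\le\tfrac12\mathbb E\big\|\mathbb E[\theta\mid\mathcal F_t,U,X]\big\|_2^2+o(n).$$

*Proof.* By (A.5) and Jensen's inequality, $\mathbb E\|\bar\theta\|_2^2=o(n)$. Hence $\mathbb E(\theta,\bar\beta)=\mathbb E(\bar\theta,\bar\beta)=o(n)$. Both $\int\theta\cdot dW$ and $\int\theta\cdot dW'$ have mean zero, so $\mathbb E(\theta,\beta)=0$. Therefore
$$\mathbb E\|D-\bar D\|_2^2=\mathbb E\|\theta\|_2^2+\mathbb E\|\beta-\bar\beta\|_2^2+o(n).$$
By (A.8), both $\mathrm I(x;U\mid\mathcal F_s)$ and $\mathbb E\|\beta-\bar\beta\|_2^2$ are $o(n)$. The process in (A.7) thus equals $\mathbb E[\theta\mid\mathcal F_\tau,U,X]$ up to expected energy $o(n)$. Jensen's inequality finishes the proof. □

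### A.2 Proof of Proposition 1

Put $\vartheta_e=(x_i-U_i)^\top B_\tau(x_j-U_j)$ on occupied slots and zero elsewhere. Then
$$\tfrac12\|D-\bar D\|_2^2\ge(\vartheta,D)-(\vartheta,\bar D)-\tfrac12\|\vartheta\|_2^2 .$$
By (A.4) and Jensen's inequality, $\mathbb E\|\bar\vartheta\|_2^2\le Cn\sqrt\zeta$. By (A.6), $\mathbb E\|D\|_2^2\le Cn\log(1/\zeta)$. So $\mathbb E(\vartheta,\bar D)=\mathbb E(\bar\vartheta,\bar D)=o(n)$.

Define $\hat Y$ like $J$, with $dY$ in place of $dW$. It is $\mathcal G$-measurable, and $\hat Y-J$ has bounded operator norm. Conditioning on $\mathcal G$ gives
$$
2\,\mathbb E(\vartheta,D)=\mathbb E(x-U)^\top\hat Y(x-U)=\mathbb E\big[x^\top\hat Yx-m^\top\hat Ym+(m-U)^\top\hat Y(m-U)\big].
$$
The first term has mean $2\mathbb E\|\theta\|_2^2$. The last has mean $o(n)$ by Proposition 2(ii), which is proved independently below. Finally, (A.4) gives, up to $o(n)$,
$$
\mathbb E\,m^\top\hat Ym=\mathbb E\big[m^\top Jm+\langle M,\mathcal AM\rangle\big],\quad
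\mathbb E\|\theta\|_2^2=\tfrac12\mathbb E\langle V+M,\mathcal A(V+M)\rangle,\quad
\mathbb E\|\vartheta\|_2^2=\tfrac12\mathbb E\langle V,\mathcal AV\rangle .
$$
Substituting these into (A.8) proves the claim. □

### A.3 Proof of Proposition 2

Apply (A.6) with $U=\gamma$, whose entropy is $O(n)$, and build $J'$ from $W'$. Each pair is matched for time at most $\zeta$, so
$$\mathbb E\|J-J'\|^2\le C\zeta\,\mathbb E\|\beta\|_2^2=o(n).$$
Delete the agents with $\gamma_i=0$ and regard their partners as idle.

*Step 1: the resolvent.* Put $\gamma_i(z)=(\gamma_i^{-1}-z\Gamma)^{-1}$. With $\mathcal A_\tau,J_\tau'$ referring to the window $(s,\tau]$, define
$$H_\tau(z)=\mathrm{diag}\big(\gamma_i(z)^{-1}+(\mathcal A_\tau\gamma(z))_i\big)-J_\tau' .$$
By hypothesis, the derivative in $z$ at zero is $\preceq-\frac12I$. The second derivative is uniformly bounded near zero. Hence there is $c>0$ such that, for $0<y\le c$ and $z\in\{\mathrm iy,\,4c+\mathrm iy\}$,
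$$\mathrm{Im}\,H_\tau(z)\preceq-\tfrac y4I,\qquad\mathrm{Re}\,H_t(4c+\mathrm iy)\preceq H_t(0)-cI. \tag{A.9}$$
Fix such a $z$. Then $R=H_\tau(z)^{-1}$ has operator norm at most $4/y$. Constants in this step may depend on $y$.

Suppose that a process $F$ of $n\times n$ arrays satisfies $\mathbb E\|F_\tau\|^2\le Cn$ and $\mathbb E\|F_\tau-F_{\tau'}\|^2\le Cn|\tau-\tau'|$. Then
$$\mathbb E\int_s^t\sum_{\{i,j\}\in\mathcal M_\tau}|F_\tau(i,j)|^2d\tau\le Cn\sqrt\zeta. \tag{A.10}$$
To see this, freeze $F$ on intervals of length $\sqrt\zeta$. Freezing costs $Cn\sqrt\zeta$ in total, and each frozen interval contributes at most $\zeta\,\mathbb E\|F\|^2$.

By the resolvent identity, (A.10) applies to $F(i,j)=\|R_{ij}\|$. It also applies to $\Pi^2$, where $\Pi(i,j)=\|R_{ij}\|^2$, because $\Pi$ is symmetric with bounded row sums.

For a slot holding $\{i,j\}$, let $E_e$ have $B_\tau$ in blocks $(i,j)$ and $(j,i)$ and zeros elsewhere. Itô's formula gives
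$$dR=\sum_eRE_eR\,dW_e'+R\Psi R\,d\tau .$$
For matched $i,j$ we have $\Psi_{ii}=B_\tau(R_{jj}-\gamma_j(z))B_\tau$ and $\Psi_{ij}=B_\tau R_{ji}B_\tau$, and all other blocks vanish. Hence $a(\tau)=\mathbb E\sum_i\|R_{ii}-\gamma_i(z)\|^2$ satisfies $a(s)=0$ and
$$a'\le Ca+C\,\mathbb E\sum_{\{i,j\}\in\mathcal M_\tau}\big(\|R_{ij}\|^2+\Pi^2(i,j)\big).$$
By (A.10), Cauchy–Schwarz and Gronwall's inequality, $\sup_\tau a(\tau)=o(n)$.

A matched pair contributes to the drift of $\log\det H_\tau(z)$ the amount
$$\mathrm{Tr}\big(\gamma_i(z)B_\tau\gamma_j(z)B_\tau\big)-\mathrm{Tr}\big((R_{ii}-\gamma_i(z))B_\tau(R_{jj}-\gamma_j(z))B_\tau\big)+O(\|R_{ij}\|^2).$$
With $\langle\cdot,\cdot\rangle$ extended bilinearly, it follows that
$$\mathbb E\log\det H_t(z)=\mathbb E\Big[-\sum_i\log\det\gamma_i(z)+\tfrac12\langle\gamma(z),\mathcal A\gamma(z)\rangle\Big]+o(n). \tag{A.11}$$

*Step 2: a covariance matrix.* For real symmetric $H_1$ and $H_2\succ0$, we have $\det(H_1-\mathrm iH_2)=\det H_2\prod_k(\lambda_k-\mathrm i)$, where the $\lambda_k$ are the eigenvalues of $H_2^{-1/2}H_1H_2^{-1/2}$. We use the continuous branch of $\log\det$ that gives each factor an argument in $(-\pi,0)$. Each negative eigenvalue of $H_1$ then contributes less than $-\pi/2$.

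The main term on the right of (A.11) has imaginary part $O(y)n$. Take $z=4c+\mathrm iy$, use (A.9), and let $y\downarrow0$. We find that $H=H_t(0)$ has $o(n)$ eigenvalues below $c$ in expectation.

Let $\Omega=(cI-H)_+$ and $\Sigma=(H+\Omega)^{-1}$. Since $\Omega$ has expected rank $o(n)$ and $\mathbb E\|\Omega\|^2=O(n)$, we have $\mathbb E\,\mathrm{Tr}\,\Omega=o(n)$. For small $y$, the matrix $(H_t(\mathrm iy)+\Omega)^{-1}$ is within $O(y)$ of $\Sigma$ in operator norm. It differs from $H_t(\mathrm iy)^{-1}$ by a matrix of operator norm at most $8/y$ and expected rank $o(n)$. Step 1, followed by $y\downarrow0$, gives
$$\mathbb E\sum_i\|\Sigma_{ii}-\gamma_i\|^2=o(n). \tag{A.12}$$
Similarly, $-\log\det\Sigma\le\log|\det H_t(\mathrm iy)|+(4/y)\mathrm{Tr}\,\Omega+O(y)n$. Also, $\mathrm{Tr}(H\Sigma)$ is at most the dimension. Together with (A.11), (A.12) and the bound on $J-J'$, these facts give
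$$
\mathbb E\Big[\sum_i\log\det\gamma_i-\log\det\Sigma\Big]\le\tfrac12\mathbb E\langle\gamma,\mathcal A\gamma\rangle+o(n),\qquad
\mathbb E\,\mathrm{Tr}(J\Sigma)\ge\mathbb E\langle\gamma,\mathcal A\gamma\rangle-o(n). \tag{A.13}
$$

*Step 3: change of measure.* Given everything so far, draw $\xi\sim\mathcal N(v,\Sigma)$, with $\xi_i=0$ on deleted agents. Compare the law of $(x,\mathcal F_t,\gamma,\xi)$ with a reference law. Under the reference, $(x,\mathcal F_t)$ is unchanged, while $\gamma\sim\varpi^{\otimes n}$ and $\xi_i\sim\mathcal N(0,\gamma_i)$ are drawn independently of it. Then
$$\exp\Big(\tfrac12\xi^\top J\xi-\tfrac14\langle[\xi],\mathcal A[\xi]\rangle\Big)$$
is the terminal value of an exponential martingale, whatever the policy, and has reference mean at most one. The entropy inequality and convexity of KL give
$$
\mathbb E\Big[\xi^\top J\xi-\tfrac12\langle[\xi],\mathcal A[\xi]\rangle\Big]\le2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\gamma\mid x,\mathcal F_t)\|\varpi^{\otimes n}\big)+2\,\mathbb E\,\mathrm{KL}\big(\mathcal N(v,\Sigma)\|\mathcal N(0,\mathrm{diag}\,\gamma)\big).
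$$
By (A.12) and (A.13), the last term is at most $\mathbb E[\sum_iv_i^\top\gamma_i^{-1}v_i+\frac12\langle\gamma,\mathcal A\gamma\rangle]+o(n)$. Moreover,
$$\mathbb E\,\xi^\top J\xi\ge\mathbb E\big[v^\top Jv+\langle\gamma,\mathcal A\gamma\rangle\big]-o(n).$$
Since $\sum_{i,j}A_{ij}\|\Sigma_{ij}\|\le\|A\|\,\|\Sigma\|=o(n)$, Wick's formula gives
$$\mathbb E\langle[\xi],\mathcal A[\xi]\rangle=\mathbb E\langle[v]+\gamma,\mathcal A([v]+\gamma)\rangle+o(n).$$
The terms $\langle\gamma,\mathcal A\gamma\rangle$ cancel, and (i) follows.

For (ii), take $\Gamma=I$ and the constant $\gamma_i=I/(2b\sqrt{t-s})$. Apply (i) to $av$, divide by $a^2$, and let $a\downarrow0$. The same argument applies to $-J$. □

### A.4 Proof of Proposition 3

*Step 1: a comparison function.* Fix $\eta\in(0,1)$. The pairs $(Q,\phi^*(Q))$ with $Q=2\nabla\phi(h)$ form a bounded set. Let $\mathcal Q$ consist of the matrices in a finite $\eta$-net of it. There are numbers $\omega_p(Q)$ such that, for $Q,Q'\in\mathcal Q$,
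$$\tfrac12\mathrm{Tr}(B_pQB_pQ')\le\omega_p(Q)+\omega_p(Q'),\qquad\int_0^T\omega_\tau(Q)\,d\tau\le\rho(T)\phi^*(Q). \tag{A.14}$$
Indeed, minimize the largest violation of the second family of constraints subject to the first. The dual linear program ranges over designs with groups indexed by $\mathcal Q$. Its objective is one quarter of the numerator of (2.1) minus $\rho(T)\sum\nu_l\phi^*(Q_l)$, which is at most zero. Taking $Q=Q'$ shows that $\omega_p\ge0$.

With $\kappa=(1+\log|\mathcal Q|)/\eta$, define
$$
u_\tau(h)=\eta+\frac1\kappa\log\sum_{Q\in\mathcal Q}\exp\Big\{\kappa\Big[\tfrac12\mathrm{Tr}\big(h(Q+\eta I)\big)-\phi^*(Q)+\int_0^\tau\omega_{\tau'}(Q)\,d\tau'\Big]\Big\}.
$$
The choice of the net, (A.2) and (A.14) imply
$$\phi(h)\le u_\tau(h)\le C\|h\|^2+C\eta(1+\|h\|)\qquad(\tau\le T), \tag{A.15}$$
with $C$ independent of $\eta$.

The matrix $q_\tau(h)=2\nabla u_\tau(h)$ and the number $\partial_\tau u_\tau(h)\ge0$ are averages of $Q+\eta I$ and of $\omega_\tau(Q)$ under the same weights. By bilinearity, (A.14) gives
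$$\tfrac12\mathrm{Tr}\big(B_\tau q_\tau(h)B_\tau q_\tau(h')\big)\le\partial_\tau u_\tau(h)+\partial_\tau u_\tau(h')+C\eta. \tag{A.16}$$
Also, $q_\tau(h)$ is Lipschitz in $(\tau,h)$ with a constant $C_\eta$.

*Step 2: probes.* A *profile* is a bounded random array $h=(h_i)$ with $h_i\succeq0$. It is *admissible at $\tau$* if $\mathrm I(x;h\mid\mathcal F_\tau)=o(n)$. Its *probe* is $X_i^h=h_i^{1/2}x_i+g_i$, with $g$ independent of $(x,\mathcal F_\tau,h)$. Probes are a device of the proof, and the policy never sees them.

Let $\mu_\tau=\mathrm{Law}(x\mid\mathcal F_\tau)$, and define
$$
\ell(\mu,h,X)=\log\int\exp\sum_i\Big(X_i^\top h_i^{1/2}x_i'-\tfrac12x_i'^\top h_ix_i'\Big)\,\mu(dx'),\qquad f_\tau(h)=\mathbb E\,\ell(\mu_\tau,h,X^h).
$$
By data processing, replacing $\mu_\tau$ with $\mathrm{Law}(x\mid\mathcal F_\tau,h)$ increases this expectation by an amount between $0$ and $\mathrm I(x;h\mid\mathcal F_\tau)$. For $h$ admissible at $\tau\le t$, (A.5) therefore gives
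$$f_\tau(h)=\tfrac12\mathbb E\sum_i\mathrm{Tr}\,h_i-\mathrm I(x;X^h\mid\mathcal F_\tau,h)+o(n). \tag{A.17}$$
Set
$$S(\tau)=\sup_{h\text{ admissible at }\tau}\ \lim_n\frac1n\Big(f_\tau(h)-\mathbb E\sum_iu_\tau(h_i)\Big).$$
This is finite by (A.17) and the bound $u_\tau(h_i)\ge\frac12\mathrm{Tr}\,h_i-\mathrm{Ent}(\pi)$. At time zero we may replace $\mu_0$ with the prior at cost $o(n)$. Then (A.5) gives $f_0(h)=\mathbb E\sum_i\phi(h_i)+o(n)$, so $S(0)\le0$.

*Step 3: adding a probe.* Let $h$ be admissible at $\tau$, let $\mathcal G\supseteq\sigma(\mathcal F_\tau,h,X^h)$, and let $\Lambda$ be a bounded $\mathcal G$-measurable array of positive semidefinite matrices. Take any window in $[0,\tau]$. We claim that there is a profile $k$ with $\mathbb E\sum_i\|k_i-(\mathcal A\Lambda)_i\|^2=o(n)$ such that $h+k$ is admissible at $\tau$ and
$$f_\tau(h+k)\ge f_\tau(h)+\tfrac12\mathbb E\langle k,M\rangle-\mathrm I(x;\mathcal G\mid\mathcal F_\tau,h,X^h)-o(n). \tag{A.18}$$
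The same holds, with the same proof, for $\sum_jA_{ij}\Lambda_j$ in place of $(\mathcal A\Lambda)_i$.

To construct $k$, sample each agent independently with probability $\sqrt\zeta$. For sampled $j$, round $\Lambda_j$ to a positive semidefinite matrix in a fixed $\zeta$-net. Let $k_i$ be $\zeta^{-1/2}$ times the sampled part of the sum $(\mathcal A\Lambda)_i$, reset to zero if it exceeds a large constant. Before resetting, its variance is at most $C\zeta^{-1/2}\sum_jA_{ij}^2\le C\sqrt\zeta$. Moreover,
$$\mathrm{Ent}(k\mid\mathcal F_\tau)\le Cn\sqrt\zeta\log(1/\zeta)=o(n).$$
This proves the approximation and the admissibility.

Let $\mu^h$ be $\mu_\tau$ reweighted by the likelihood of $X^h$, and let $X^k$ use fresh noise $g'$. Consider
$$\ell(\mu_\tau,h,X^h)+\ell(\mu^h,k,X^k).$$
For fixed $(x,\mathcal F_\tau,h,k)$, its average over standard normal $(g,g')$ equals that of $\ell(\mu_\tau,h+k,X^{h+k})$. The actual $g$ is not independent of $k$, but $\mathrm I(g;k\mid x,\mathcal F_\tau,h)=o(n)$, and the displayed sum is $C\sqrt n$-Lipschitz in $g$. The Gaussian transport inequality $W_2^2\le2\,\mathrm{KL}$ (Talagrand, 1996) thus gives
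$$f_\tau(h+k)=f_\tau(h)+\mathbb E\,\ell(\mu^h,k,X^k)+o(n).$$

Given $\mathcal G$ and the sample, $X_i^k$ has mean $k_i^{1/2}m_i$. The divergence of $X^k$ from a standard normal vector is therefore at least $\frac12\langle k,M\rangle$. By data processing,
$$\mathbb E\,\ell(\mu^h,k,X^k)\ge\tfrac12\mathbb E\langle k,M\rangle-\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x\mid\mathcal G)\,\|\,\mu^h\big).$$
By the chain rule, the last expectation is at most $\mathrm I(x;\mathcal G\mid\mathcal F_\tau,h,X^h)+\mathrm I(x;h\mid\mathcal F_\tau)$. This proves (A.18).

*Step 4: comparison.* Take a window $(s,\tau]\subset[0,t]$ of length $\delta$, and a profile $h$ within $\delta^2$ of the supremum $S(\tau)$. The function $\ell(\mu_\tau,h,X^h)$ is Lipschitz in each $h_i^{1/2}$ with constant $C(1+|g_i|)$. We may therefore take the $h_i$ from a fixed finite set, so that $\mathrm{Ent}(h)=O(n)$.

Let $\mathcal G$ be a pinning of $\sigma(\mathcal F_\tau,h,X^h)$. By Lemma 1, $h$ is admissible at $s$. Then (A.17), Lemma 1 and (A.4) give
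$$f_\tau(h)-f_s(h)=\mathrm I(X^h;\mathcal F_\tau\mid\mathcal F_s,h)+o(n)\le\tfrac14\mathbb E\langle M,\mathcal AM\rangle+o(n). \tag{A.19}$$

Write $q_i=q_\tau(h_i)$, and apply (A.18) with $\Lambda=M$ and with $\Lambda=q$. In both cases $\|(\mathcal A\Lambda)_i\|\le C\delta$. Near-optimality of $h$ and Taylor expansion of $u_\tau$ yield
$$\mathbb E\langle M,\mathcal A\Lambda\rangle\le\mathbb E\langle q,\mathcal A\Lambda\rangle+C_\eta\delta^2n+o(n).$$
As $\mathcal A$ is self-adjoint, the two cases combine to give $\mathbb E\langle M,\mathcal AM\rangle\le\mathbb E\langle q,\mathcal Aq\rangle+C_\eta\delta^2n+o(n)$. Each agent has at most one partner at a time, so (A.16) gives
$$\tfrac14\langle q,\mathcal Aq\rangle\le\sum_i\big(u_\tau(h_i)-u_s(h_i)\big)+(C\eta\delta+C_\eta\delta^2)n .$$
With (A.19), we obtain $S(\tau)\le S(s)+C\eta\delta+C_\eta\delta^2$. Summing over windows and letting $\delta\downarrow0$ gives $S(t)\le C\eta$. By (A.15), and since $\eta$ is arbitrary,
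$$f_t(h)\le C\,\mathbb E\sum_i\|h_i\|^2+o(n)\quad\text{for every }h\text{ admissible at }t. \tag{A.20}$$

*Step 5.* Let $\mathcal G$ be any observer at $t$. Apply the $A$-version of (A.18) on $(0,t]$, with $h=0$ and $\Lambda_j=a(Aw)_jI$. By (A.20),
$$\tfrac a2\,\mathbb E|Aw|^2-\mathrm I(x;\mathcal G\mid\mathcal F_t)\le Ca^2\,\mathbb E|A^2w|^2+o(n)\le CT^2a^2\,\mathbb E|Aw|^2+o(n).$$
A small constant $a>0$ completes the proof. □

### A.5 Proof of Proposition 4

Pinning increases $\mathbb E|m|^2$ and costs $o(n)$ information, so assume that $\mathcal G$ is pinned. Use the window $(0,t]$ and fix a small $\eta>0$. Call a term *minor* if its absolute value is at most
$$C\eta^2\,\mathbb E|m|^2+C_\eta\,\mathbb E|Aw|^2+o(n),$$
where $C$ does not depend on $\eta$. We repeatedly use $\#\{i:(Aw)_i>a\}\le|Aw|^2/a^2$.

By (A.1) and Cauchy–Schwarz, both $|\langle M,\mathcal AV\rangle-\langle M,\mathcal AI\rangle|$ and $\langle M,\mathcal AM\rangle$ are at most $C\sum_iw_i\sqrt{(Aw)_i}$. Splitting this sum at $(Aw)_i=\eta^4$ shows that its mean is minor.

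Each coordinate of $\mathbb E[x\mid\mathcal F_0,U]$ is within $2\zeta$ of that of $m$. So (A.1) gives $\mathrm I(x;U\mid\mathcal F_0)\ge\sum_i\mathbb E\,\mathrm{kl}(m_i)-o(n)$. With $\mathcal L=\{i:|m_i|>\eta^2\}$, Proposition 1 now yields
$$\mathbb E\sum_{i\notin\mathcal L}w_i+c_0\,\mathbb E\sum_{i\in\mathcal L}w_i\le2\,\mathrm I(x;\mathcal G\mid\mathcal F_t)+\mathbb E\big[m^\top Jm-\langle M,\mathcal AI\rangle\big]+\text{minor}. \tag{A.21}$$

We next choose $\gamma$ for Proposition 2. By (A.3), the series $\Gamma=\sum_{k\ge0}\mathcal S^k(I)\succeq I$ converges, and $\mathcal S\Gamma=\Gamma-I$. Let $\varpi$ give mass $\eta^4$ to each of $0$ and $I/\eta$, and the remaining mass to $I+\eta\Gamma$. Draw $\gamma^0\sim\varpi^{\otimes n}$ independently of everything else, and put
$$\mathcal L^0=\{i:\gamma_i^0=I/\eta\},\quad\mathcal D^1=\{i:(A\mathbf 1_{\mathcal L})_i>\eta^4\},\quad\mathcal D^0=\{i:(A\mathbf 1_{\mathcal L^0})_i>(T+1)\eta^4\}.$$
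Then $|\mathcal D^1|\le C_\eta|Aw|^2$. Also $\mathbb E|\mathcal D^0|=o(n)$ by Chebyshev's inequality, since $\sum_jA_{ij}^2\le T\zeta$. Set $\gamma_i=0$ on $\mathcal D^0\cup\mathcal D^1$, set $\gamma_i=I/\eta$ on the rest of $\mathcal L$, and set $\gamma_i=\gamma_i^0$ elsewhere.

An agent with $\gamma_i\ne0$ spends time $O(\eta^4)$ with partners for which $\gamma_j=I/\eta$. For such $i$,
$$(\mathcal A(\gamma\Gamma\gamma))_i\preceq\Gamma-I+C\eta I,\qquad(\mathcal A\gamma)_i\preceq(\mathcal AI)_i+\eta(\Gamma-I)+C\eta^2I .$$
The hypothesis of Proposition 2(i) therefore holds for small $\eta$.

If $\mathcal D^0$ is ignored, the law of $\gamma$ given $(x,\mathcal G)$ has divergence $|\mathcal L\cup\mathcal D^1|\log\eta^{-4}$ from $\varpi^{\otimes n}$. Changing $o(n)$ coordinates on average alters the expected divergence by $o(n)$, by Fano's inequality. Conditioning only on $(x,\mathcal F_t)$ cannot increase it.

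Let $m_i'=m_i\mathbf 1\{\gamma_i\ne0\}$. Apply Proposition 2(i) to $v=\sigma m'$, with $\sigma^2=\eta^{-6}\log\eta^{-4}$, and divide by $\sigma^2$. The divergence term is minor because $|\mathcal L|\le\eta^{-4}|m|^2$. The quartic term is at most $C_\eta\mathbb E\sum_iw_i(Aw)_i$, which is also minor. Furthermore,
$$\mathbb E|m-m'|^2\le\eta^4\,\mathbb E|m|^2+C\,\mathbb E|\mathcal D^0\cup\mathcal D^1| .$$
Polarizing Proposition 2(ii) bounds $|\mathbb E(m-m')^\top J(m+m')|$ by $C\eta^{-2}\mathbb E|m-m'|^2+C\eta^2\mathbb E|m|^2+o(n)$, which is minor. We conclude that
$$\mathbb E\big[m^\top Jm-\langle M,\mathcal AI\rangle\big]\le\mathbb E\sum_{\gamma_i\ne0}m_i^\top\big(\gamma_i^{-1}+\eta(\Gamma-I)\big)m_i+\text{minor}.$$

The matrix in this sum is at most $(1-\eta+C\eta^2)I$ for $i\notin\mathcal L$, and at most $C\eta I$ for $i\in\mathcal L$. Substituting into (A.21) and fixing $\eta$ small enough gives
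$$\tfrac\eta2\,\mathbb E|m|^2\le2\,\mathrm I(x;\mathcal G\mid\mathcal F_t)+C_\eta\,\mathbb E|Aw|^2+o(n).$$
Proposition 3 finishes the proof. □

### A.6 Proof of Theorem 1

Time $0$ is cold. Suppose that all times in $[0,s]$ are cold, and let $s\le t\le\min\{s+\delta,T\}$. Take an observer at $t$ with $\mathrm I(x;\mathcal G\mid\mathcal F_t)=o(n)$, pin it, and round its mean to $U$.

Then $\sigma(\mathcal F_s,U)$ is an observer at $s$ whose mean is coordinatewise within $2\zeta$ of $m$. Apply Proposition 4 to it, and then Propositions 1 and 2(ii). Since $\langle M,\mathcal AV\rangle\ge0$,
$$\mathbb E|m|^2\le C\,\mathrm I(x;U\mid\mathcal F_s)+o(n)\le C'(\sqrt\delta+\delta)\,\mathbb E|m|^2+o(n).$$
The constant $C'$ does not depend on $s$. For a fixed small $\delta$, this forces $\mathbb E|m|^2=o(n)$, so $t$ is cold. Finitely many steps reach $T$.

Finally, (A.5) and Cauchy–Schwarz give
$$\mathrm{Gain}_n(T)^2\le\frac{2T}n\,\mathbb E\big\|\mathbb E[\theta\mid\mathcal F_T]\big\|_2^2\to0 .$$
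The ultrafilter was arbitrary, so the limit holds in the ordinary sense. □

### A.7 Proof of Theorem 2

We use the following case of Chen et al. (2022, Theorem 1.1). Let $X$ have $N$ i.i.d. bounded rows, and define $\Phi,\Phi^*$ from the row law as $\phi,\phi^*$ were defined from $x_1$. Observe $N^{-1/2}XG_kX^\top$, for finitely many fixed matrices $G_k$, with independent standard normal noise in every entry. Then the divergence of the data from pure noise, divided by $N$, converges to
$$\sup_{Q\succeq0}\Big\{\tfrac12\sum_k\mathrm{Tr}(G_k^\top QG_kQ)-\Phi^*(Q)\Big\}. \tag{A.22}$$

Choose a design and matrices $Q_l$ whose ratio in (2.1) exceeds one. Numerator minus denominator is linear in $(\nu,\psi)$ on a rational polytope, so $\nu$ may be taken rational. Splitting groups then makes $\nu_l=1/L$. Choose $\eta>0$ such that $1-\eta$ times the ratio still exceeds one.

Consider one block. Let $F_N(s)$ be the divergence of its data from noise when each pair receives $1-\eta$ times its scheduled exposure in each period up to $s$. Form the rows of $X$ by stacking one agent from each of the $2L$ groups. Take one $G_k$ for each period and each pair of a left and a right group.

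The components of a row are independent. The information in a joint signal is therefore at most the sum of the information about each component given the others. Thus $\Phi(h)$ is at least the sum of $\phi$ over the diagonal blocks of $h$. Take $Q$ block diagonal, with $Q_l$ on both copies of group $l$. Then $\Phi^*(Q)\le2\sum_l\phi^*(Q_l)$, and (A.22) is at least
$$\frac L2\Big[(1-\eta)\int_0^t\sum_{l,l'}\psi_\tau(l,l')\mathrm{Tr}(B_\tau Q_lB_\tau Q_{l'})\,d\tau-\frac4L\sum_l\phi^*(Q_l)\Big]>0 .$$
Hence $F_N(t)\ge cN$ for large $N$.

Let $\hat\theta_{ij}$ denote the posterior mean of $x_i^\top B_sx_j$ at time $s$. The derivative of mutual information in the signal-to-noise ratio is half the mean squared error (Guo et al., 2005). Therefore
$$F_N'(s)=\frac{1-\eta}2\sum_{i\text{ left},\,j\text{ right}}\frac{L\psi_s(l_i,l_j)}N\,\mathbb E\hat\theta_{ij}^2\le CN, \tag{A.23}$$
where $l_i$ is the group of $i$. For a small fixed $\kappa>0$, there is thus an $s\le t-\kappa$, at distance at least $\kappa$ from all period boundaries, with $F_N'(s)\ge c'N$.

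The scheduled shares form a doubly stochastic matrix. By Birkhoff's theorem, it is a mixture of at most $(LN)^2$ perfect matchings. Let $N\to\infty$ with $N=o(n)$ and $N^3\varepsilon^2\to0$. After rounding to whole rounds, each pair still receives at least $1-\eta$ of its scheduled time, and extra exposure can only increase $\mathbb E\hat\theta_{ij}^2$. Reserve between $4LN$ and $8LN$ agents for a round robin, so that the others divide into twin blocks. Every pair is then matched for time $O(1/N)$, and Assumption 2 holds.

Fixed schedules have gain zero, including the schedule that always swaps partners. The posterior advantage of not swapping is
$$\Upsilon=\hat\theta_{ij}+\hat\theta_{i'j'}-\hat\theta_{ij'}-\hat\theta_{i'j}.$$
The blocks are independent and the $x_i$ are centered. So $\mathbb E\Upsilon=0$, and the conditional mean of $\Upsilon$ given the first block's data is $\hat\theta_{ij}$. Consequently
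$$\mathbb E\max\{\Upsilon,0\}=\tfrac12\mathbb E|\Upsilon|\ge\tfrac12\mathbb E|\hat\theta_{ij}|\ge c\,\mathbb E\hat\theta_{ij}^2 .$$
By (A.23), each pair of twin blocks contributes at least $c''\kappa N$ to the expected integral defining the gain. There are $(1-o(1))n/(4LN)$ such pairs. □

### A.8 Proofs of the Corollaries

*Corollary 1.* By symmetry of $\psi_p$, the denominator of (2.1) equals $\sum_{l,l'}2\psi_p(l,l')(\phi^*(Q_l)+\phi^*(Q_{l'}))$. For constant $B$ this gives $\rho(t)\le t/t^*$. Two equal groups matched only with each other give the reverse inequality. Positivity of $t^*$ follows from (A.2). The upper bounds follow from (A.3) and from the choice $Q=Q'=I$.

For (ii), each $B_p$ is semidefinite. Hence $2\,\mathrm{Tr}(B_pQB_pQ')\le\mathrm{Tr}(B_pQB_pQ)+\mathrm{Tr}(B_pQ'B_pQ')$, and no ratio in (2.1) exceeds the best one-group ratio. □

*Corollary 2.* Write $Z_i^p=v_p^\top x_i$, so that $B_p=v_pv_p^\top$ and $\mathrm{Tr}(B_pB_q)=\alpha^{2|p-q|}$. Let $\lambda$ be the top eigenvalue of this Gram matrix. Since $\mathcal Sh=\Delta\sum_p\mathrm{Tr}(B_ph)B_p$, (A.3) gives $\rho(P\Delta)\ge\Delta\lambda$.

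For the reverse bound we use the subadditivity argument of Evans et al. (2000). Suppose that two conditionally independent, sign-symmetric signals about a uniform sign have posterior means of magnitudes $a$ and $a'$. Given these magnitudes, the combined posterior mean has second moment
$$\frac{a^2+a'^2-2a^2a'^2}{1-a^2a'^2}\le a^2+a'^2 .$$
Splitting a Gaussian signal of strength $h_q$ into small pieces shows that it contributes at most $h_q$. Moving one period along the chain multiplies a posterior mean by $\alpha$.

Now observe $\sqrt{h_q}\,Z_1^q+g_q$ for all $q$. By induction along the chain, the posterior mean of $Z_1^p$ has second moment at most $\sum_q\alpha^{2|p-q|}h_q$. Integrating $\nabla\phi$ along a ray gives $\phi(\sum_ph_pB_p)\le\frac\lambda4\sum_ph_p^2$. Taking $h_p=\mathrm{Tr}(B_pQ)/\lambda$ yields
$$4\lambda\,\phi^*(Q)\ge\sum_p\mathrm{Tr}(B_pQ)^2=\sum_p\mathrm{Tr}(B_pQB_pQ).$$
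Corollary 1(ii) now gives $\rho(P\Delta)\le\Delta\lambda$.

Row sums show that $\lambda\le(1+\alpha^2)/(1-\alpha^2)$. The constant test vector shows that $\lambda$ tends to this value as $P\to\infty$. Theorems 1 and 2 give the remaining claims. □
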